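\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Prop}{Property}
\newtheorem{Assump}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}

\title{Optimal Dimension-Free Linear Convergence for Composite Optimization with Agent-Specific Nonsmooth Terms over Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex consensus optimization in which every agent has its own smooth term and its own nonsmooth term. In general, such problems admit no linear rate that is independent of the dimension. We show that the dimension of the variable can be replaced by a number $k$ that each agent can read off its own objective. The nonsmooth term may be the distance to any $k$-dimensional convex set or, more generally, a Euclidean residual minimized over $k$ private variables with an arbitrary convex cost. The smooth term may lack curvature in $k$ directions. These sets and directions vary from agent to agent, and together they may span the whole space. We give a deterministic algorithm, \emph{FlatCut}, that reaches accuracy $\epsilon$ with $O((k+\sqrt\kappa)\log(1/\epsilon))$ network-wide exchanges of one vector, where $\kappa$ is the condition number in the remaining directions. The bound depends on neither the dimension nor the number of agents, and it needs no strong convexity or error bound. We prove that it is optimal among deterministic methods that access the smooth part through values and gradients. The accelerated rate for smooth strongly convex problems and the rate of the center-of-gravity method are its two extreme cases.
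\end{abstract}

\section{Introduction}

Let $n$ agents, connected by a directed network, cooperate to solve
\begin{equation}\label{eq:P}
\mathop{\mathrm{minimize}}_{x\in\R^p}\ f(x)\triangleq\sum_{i=1}^n\big(s_i(x)+r_i(x)\big)+h(x).
\end{equation}
All terms are convex. The smooth term $s_i$ and the nonsmooth term $r_i$ are private to agent $i$, while the optional constraint or regularizer $h$ is public. We ask when \eqref{eq:P} can be solved at a linear rate even though the $r_i$ differ.

The nonsmooth terms of this paper are written as
\begin{equation}\label{eq:r}
r_i(x)=\min_c\big\{\|B_ix-c\|+\phi_i(c)\big\},\qquad \dim(\mathrm{dom}\,\phi_i)\le k,
\end{equation}
with a matrix $B_i$ and a convex function $\phi_i$. Every convex function with bounded subgradients has this form with $k=p$, but $k$ is often small. (i) The geometric median has $k=0$. (ii) The generalized Fermat--Torricelli problem \cite{MN,HC} has $r_i=\lambda_i\dist(\cdot,C_i)$ for convex sets $C_i$, and $k=\max_i\dim C_i$. The sets are lines in triangulation \cite{AHT}, and they are $k$-dimensional flats when each observation has $k$ missing entries. (iii) In regression with unsquared local residuals, $k$ is the number of nuisance parameters that an agent fits for itself.

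On undirected networks, PG-EXTRA \cite{PGEXTRA}, NIDS \cite{NIDS} and their successors (see \cite{PTT}) solve \eqref{eq:P}, in general at sublinear rates. A linear rate holds when the nonsmooth term is common to all agents \cite{ARYS}. For agent-specific terms, linear convergence is known under error bounds, for instance for piecewise linear-quadratic objectives, at a rate that depends on the instance \cite{LFP}; see also \cite{YX}. Alghunaim, Ryu, Yuan and Sayed \cite{ARYS}, building on Woodworth and Srebro \cite{WS}, showed that some restriction is unavoidable. No method based on gradients and proximal maps has a linear rate valid in all dimensions, even if the $s_i$ are strongly convex.

On directed networks, Zeng, He and Wang \cite{ZHW} combined PG-EXTRA with ExtraPush \cite{ZY} in pursuit of a linear rate for terms $r_i$ with bounded subgradients.\footnote{The sufficient condition behind \cite[Theorem 3]{ZHW} requires $\bar\mu>\bar L$, for two constants whose definitions give $\bar\mu\le\bar L$. That theorem therefore does not conflict with \cite{ARYS}, and we do not use it.} They also observed linear convergence for the geometric median, which has no strongly convex part. For that problem, Wei et al.\ \cite{WYLN} obtained a sublinear distributed rate, and Cohen et al.\ \cite{CLMPS} gave a randomized centralized algorithm that makes $O(\log^3(n/\epsilon))$ passes over the data. For distances to general convex sets, smoothing needs $O(1/\epsilon)$ gradients \cite{Nes}, and the center-of-gravity method \cite{NY}, run in the affine hull of all the sets, needs $O(\min\{p,n(k+1)\}\log(1/\epsilon))$. We know of no published bound that is polylogarithmic in $1/\epsilon$ and independent of $n$ and $p$, even for line segments.

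This paper proves that
\[
O\big((k+\sqrt\kappa)\log(1/\epsilon)\big)
\]
exchanges of one vector suffice for \eqref{eq:P}--\eqref{eq:r}, together with a matching oracle lower bound. Here $\kappa$ measures the conditioning of the $s_i$ and $B_i$ after each agent discards $k$ directions of low curvature. Nothing is assumed about the relative position of the agents' sets, so the objective may be arbitrarily flat around a nonsmooth minimizer. The result rests on two ideas.
\begin{enumerate}
\item \textbf{Finding a subspace.} Cohen et al.\ \cite{CLMPS} exploit the fact that the median objective has at most one direction of low curvature. We use a dual and global counterpart of this fact. Each of our affine lower bounds on $f$ has a slack proportional to the mean distance to certain low-dimensional flats. A certificate of near-optimality therefore puts the solution close to these flats on average. The Frequent Directions sketch \cite{GLPW}, applied in the metric of an ellipsoid that contains the solution, converts this into one subspace of dimension $O(k)$.

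\item \textbf{Searching near the subspace.} Nesting an accelerated method inside a cutting-plane method costs the product of $k$ and $\sqrt\kappa$, even when the subspace is known \cite{GAG}. We obtain the sum. An accelerated level step, in the spirit of \cite{LNN,Lan}, either lowers the objective or yields a cut with a wide margin. We place these cuts at the centroid of a measure that is flat along the candidate set and Gaussian across it. Related devices are the Bayes point in classification \cite{GNT} and thickened volumes in contextual search \cite{LPS}.
\end{enumerate}

Section \ref{sc:problem} describes the network and the objectives, and Section \ref{sc:alg} gives the algorithm. Section \ref{sc:conv} states and proves the upper and lower bounds. Section \ref{sc:concl} discusses their limits.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean or operator norm, $\B$ is the closed unit ball of $\R^p$, and $\Pi_F$ is the orthogonal projector onto a subspace $F$. A \emph{flat} is an affine subspace. The singular values of a matrix $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. We write $\prox_{h}(x)=\arg\min_z\{h(z)+\frac12\|z-x\|^2\}$. All constants in $O(\cdot)$ are absolute.

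\section{Problem reformulation}\label{sc:problem}

\subsection{Network}

In one \emph{round}, each agent may send $O(p)$ real numbers along each of its outgoing edges. Local computation is not counted.

\begin{Assump}\label{as:net}
The network is fixed and strongly connected, with diameter at most $D$.
\end{Assump}

Fix one agent as the \emph{root}, together with a shortest-path tree directed away from it and another directed toward it. These trees do not depend on the objective.

\begin{Prop}\label{pr:net}
Under Assumption \ref{as:net}, the following hold.
\begin{enumerate}
\item[(i)] In $D$ rounds, the root can broadcast a vector, or learn the sum of vectors held by the agents.
\item[(ii)] Let agent $i$ hold a positive semidefinite matrix $M_i\in\R^{p\times p}$, let $M=\sum_iM_i$, and let $m\ge1$ be an integer. In $O(mD)$ rounds, all agents can learn a subspace $Y$ with $\dim Y\le m$ such that $e^TMe\le\tr(M)/m$ for every unit vector $e\perp Y$.
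\end{enumerate}
\end{Prop}

Part (i) is immediate. Part (ii), which we call a \emph{sketch}, is Frequent Directions \cite{GLPW}, and we recall the argument. Agent $i$ adds $M_i$ to the matrices received from its children. Let $a_i$ be the $(m+1)$-st largest eigenvalue of the sum, or $0$ if $p\le m$. The agent replaces each eigenvalue $a$ by $\max\{a-a_i,0\}$ and forwards the result, which has rank at most $m$. The discarded matrix lies between $0$ and $a_iI$ and has trace at least $ma_i$. Hence the result $\hat M$ at the root satisfies $M-\hat M\preceq\sum_ia_iI\preceq(\tr(M)/m)I$. The root broadcasts $Y=\mathrm{range}\,\hat M$.

\subsection{Local objectives and their smoothing}

\begin{Assump}\label{as:obj}
Let $k\ge0$ be an integer and $\kappa\ge1$. The function $h$ is proper, closed and convex. Agent $i$ knows a subspace $S_i\subseteq\R^p$ with $\dim S_i\le k$, and numbers $\mu_i,L_i,\lambda_i\ge0$. With $\mu=\sum_i\mu_i$ and $\lambda=\sum_i\lambda_i$, we have $\mu+\lambda>0$ and the following.
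\begin{enumerate}
\item[(i)] {\bf (smooth terms)} $\sum_iL_i\le\kappa\mu$, and for all $x,z$,
\[
\frac{\mu_i}{2}\dist(z,x+S_i)^2\le s_i(z)-s_i(x)-\ip{\nabla s_i(x)}{z-x}\le\frac{L_i}2\|z-x\|^2 .
\]
\item[(ii)] {\bf (nonsmooth terms)} If $\lambda_i=0$, then $r_i=0$. Otherwise $r_i$ has the form \eqref{eq:r}, where $\phi_i$ is proper, closed and convex, $\phi_i+\|\cdot\|$ is coercive, the affine hull $A_i$ of $\mathrm{dom}\,\phi_i$ has dimension at most $k$, and
\[
\lambda_i\dist(z,S_i)\le\|B_iz\|\le\sqrt\kappa\,\lambda_i\|z\|\quad\text{for all }z .
\]
\end{enumerate}
\end{Assump}

For $t>0$, define
\begin{equation}\label{eq:smooth}
r_{i,t}(x)=\min_c\Big\{\sqrt{\|B_ix-c\|^2+\lambda_i^2t^2}+\phi_i(c)\Big\},\qquad
f_t=\sum_{i=1}^n(s_i+r_{i,t})+h .
\end{equation}
The minimum is attained by coercivity, and $f\le f_{t'}\le f_t$ whenever $t'\le t$. Here and below, quantities derived from $r_i$ are omitted when $\lambda_i=0$.

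For $\lambda_i>0$, let $G_i$ be the linear map that vanishes on $(\mathrm{range}\,B_i)^\perp$ and satisfies $G_iB_i=I-\Pi_{S_i}$. By Assumption \ref{as:obj}(ii), it is well defined and $\|G_i\|\le1/\lambda_i$.

\section{Development of Algorithm}\label{sc:alg}

\subsection{Proposed Algorithm: FlatCut}

\paragraph{Queries.}
To make a \emph{query} at $x$ with resolution $t$, the root broadcasts $(x,t)$. Agent $i$ finds a minimizer $c_i$ in \eqref{eq:smooth} and sets
\[
\eta_i=\sqrt{\|B_ix-c_i\|^2+\lambda_i^2t^2},\qquad u_i=\frac{B_ix-c_i}{\eta_i},\qquad w_i=\frac{\lambda_i^2t}{\eta_i}.
\]
One summation gives the root the number $W=\sum_i(\mu_it+w_i)$ and the affine function
\[
\tilde\ell(z)=\sum_i\Big(s_i(x)+r_{i,t}(x)+\ip{\nabla s_i(x)+B_i^Tu_i}{z-x}\Big).
\]
With $\Lambda=\kappa W/t$, the root computes
\begin{equation}\label{eq:query}
\begin{aligned}
x^+&=\prox_{h/\Lambda}\big(x-\nabla\tilde\ell/\Lambda\big), & g&=\Lambda(x-x^+),\\
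\ell(z)&=\tilde\ell(x^+)+h(x^+)+\ip{g}{z-x^+},\qquad & \omega&=\ell(x)-\|g\|^2/(2\Lambda).
\end{aligned}
\end{equation}
Agent $i$ stores, but does not transmit, two weighted flats:
\[
x+S_i\ \text{ with weight }\mu_it,\qquad\quad V_i=G_i(A_i+\R u_i)+S_i\ \text{ with weight }w_i .
\]
Each has dimension at most $2k+1$, and the weights of all agents add up to $W$. We write $\delta(z)$ for the weighted mean of the distances from $z$ to all these flats.

\paragraph{State.}
The inputs are $k$, $\kappa$ and a radius $R>0$. The algorithm maintains a point $y$, an upper bound $U$ on its value, a bound $\Delta$ on the optimality gap, and a compact convex candidate set $X$. It also maintains a positive definite matrix $E$, known to all agents, a subspace $F$ and a width $\rho$. The parameters are
\begin{equation}\label{eq:par}
N=\lceil\sqrt\kappa\,\rceil,\qquad m=2048(k+1),\qquad t=\frac{\rho}{200},\qquad \sigma=\frac{t}{\sqrt{2(N+4m)}},
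\end{equation}
where $t$ and $\sigma$ follow the current $\rho$. Initially $\rho=R$, $X=R\B$, $E=RI$ and $F=\{0\}$. A first query at $x=0$ sets $y=x^+$, $U=\omega$ and $\Delta=101\kappa WR$.

The algorithm then runs in \emph{stages}. A stage is a search followed by an update, after which the root broadcasts $y$.

\paragraph{Search.}
Set $U_0=U$ and $J=0$. Let $\nu$ be the finite measure on $\R^p$ with density
\[
(2\pi\sigma^2)^{-p/2}\exp\big(-\dist(z,\Pi_FX)^2/(2\sigma^2)\big).
\]
Repeat the following steps.
\begin{enumerate}
\item[(S1)] Let $v$ be the centroid of $\nu$ restricted to $H_1\cap\dots\cap H_J$ (to $\R^p$ if $J=0$). Make a query at $x=y+(v-y)/N$.
\item[(S2)] \emph{Descent step.} If $\omega\le U-\Delta/(8N)$, set $y\leftarrow x^+$ and $U\leftarrow U-\Delta/(8N)$. Stop if this is the $N$-th descent step of the search.
\item[(S3)] \emph{Null step.} Otherwise, give $v$ and the data of this query the index $j=J+1$, and define
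\[
q_j(z)=\frac{U_0-\ell_j(z)+tW_j}{\Delta/4+2tW_j}.
\]
If $q_1,\dots,q_j$ are all at least $2$ at some point of $X$, set $H_j=\{z:q_j(z)\ge q_j(v_j)\}$ and $J\leftarrow j$. If there is no such point, stop.
\end{enumerate}

\paragraph{Update.}
If the search stopped in (S3), the root first finds convex weights $\alpha_1,\dots,\alpha_{J+1}$ such that, with $\bar W=\sum_j\alpha_jW_j$,
\begin{equation}\label{eq:alpha}
\sum_j\alpha_j\big(U_0-\ell_j(z)+tW_j\big)\le\Delta/2+4t\bar W\qquad\text{for all }z\in X .
\end{equation}
They exist by the minimax theorem, since at every point of $X$ one of the affine functions $(\Delta/4+2tW_j)(q_j-2)$ is negative. However the search stopped, $X$ is then replaced by
\[
X^+=\{z\in X:\ q_1(z)\ge0,\dots,q_J(z)\ge0\}.
\]
If the search stopped in (S2), or if $16t\bar W\le\Delta$, set $\Delta\leftarrow7\Delta/8$. Otherwise perform a thinning.

\paragraph{Thinning.}
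The root broadcasts the numbers $\alpha_j/\bar W$. A flat stored with weight $w$ in the $j$-th null step receives the new weight $\alpha_jw/\bar W$. The new weights add up to one. Perform the following steps, and repeat them until at most $4m$ eigenvalues of $E$ exceed $\rho/2$.
\begin{enumerate}
\item[(T1)] Obtain $\tilde E$ from $E$ by raising every eigenvalue below $2\rho$ to $2\rho$.
\item[(T2)] For a flat $V$, let $\hat V$ be the linear span of $\tilde E^{-1}V$. Agent $i$ forms the sum $M_i$ of the projectors $\Pi_{\hat V}$ over its flats, with the new weights. A sketch returns $Y$.
\item[(T3)] With $T=\sqrt2\,\big(\Pi_Y+\frac1{16}\Pi_{Y^\perp}\big)$, set $E\leftarrow(\tilde ET^2\tilde E)^{1/2}$.
\end{enumerate}
Finally set $\rho\leftarrow\rho/2$ and $X\leftarrow X\cap E\B$, and let $F$ be the span of the eigenvectors of $E$ whose eigenvalues exceed the new $\rho$.

\subsection{Special Cases: Distances, Smooth Problems and Lipschitz Terms}\label{sc:special}

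For $r_i=\lambda_i\dist(\cdot,C_i)$, take $B_i=\lambda_iI$ and let $\phi_i$ be the indicator function of $\lambda_iC_i$. A query then costs each agent one projection onto $C_i$. If also $s_i=0$, Assumption \ref{as:obj} holds with $\kappa=1$ and $k=\max_i\dim C_i$, for arbitrary nonempty closed convex sets and weights.

If $r_i=0$ and the $s_i$ are strongly convex, then $k=0$ and $\kappa=\sum_iL_i/\sum_i\mu_i$. A query is an ordinary proximal gradient step.

If $r_i$ is any convex function with Lipschitz constant less than $\lambda_i$, take $B_i=\lambda_iI$ and $\phi_i(c)=r_i(c/\lambda_i)$. Thus every nonsmooth term admitted in the analysis of \cite{ZHW} is covered for some $k\le p$.

\section{Convergence Analysis}\label{sc:conv}

\subsection{Assumptions}

One further assumption is needed.

\begin{Assump}\label{as:sol}
{\bf (existence of solution)} The function $f$ has a minimizer $x^*$ with $\|x^*\|\le R$.
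\end{Assump}

We fix such an $x^*$, which need not be unique, and set
\[
f^*=f(x^*),\qquad \Gamma=\kappa(\lambda R+\mu R^2).
\]
The proofs use four published facts.
\begin{enumerate}
\item[(F1)] For a finite measure with a log-concave density, a half-space whose boundary contains the centroid carries a fraction of the mass between $1/e$ and $1-1/e$ (Gr\"unbaum's inequality; see \cite{LV}).
\item[(F2)] The centered Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures \cite{Sid}.
\item[(F3)] For $p\times p$ matrices and $d\le p$, we have $\prod_{j\le d}\sigma_j(AB)\le\prod_{j\le d}\sigma_j(A)\sigma_j(B)$ \cite{HJ}.
\item[(F4)] There is an absolute $c_0>0$ such that, for $\kappa\ge2$, $\epsilon\le c_0$ and large enough $p$, every deterministic first-order method needs $c_0\sqrt\kappa\ln(1/\epsilon)$ evaluations to guarantee error $\epsilon\mu R^2$ on $\mu$-strongly convex, $\kappa\mu$-smooth functions with minimizer in $R\B$ \cite{NY}.
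\end{enumerate}

\subsection{Main Results}

\begin{Thm}[dimension-free linear rate]\label{th:upper}
Let Assumptions \ref{as:net}--\ref{as:sol} hold. For every $K\ge1$, the first $K$ stages of FlatCut use $O((k+\sqrt\kappa)K)$ queries and at most $4K$ sketches, and they end with
\begin{equation}\label{eq:rate}
f(y)-f^*\le101\,\Gamma\,(7/8)^{K/2}.
\end{equation}
Consequently, for $0<\epsilon\le1/2$, all agents hold a common point $y$ with $f(y)-f^*\le\epsilon\Gamma$ after $O((k+\sqrt\kappa)\log(1/\epsilon))$ queries and
\[
O\big(D\,(k+\sqrt\kappa)\log(1/\epsilon)\big)
\]
rounds of communication.
\end{Thm}

In particular, a weighted sum of distances to any number of convex sets of dimension at most $k$, in any dimension and over any closed convex constraint set, is minimized with $O((k+1)\log(1/\epsilon))$ projections onto each set. The other two cases of Section \ref{sc:special} recover the classical orders $\sqrt\kappa\log(1/\epsilon)$ and $p\log(1/\epsilon)$. If $\mu>0$ and all $S_i=\{0\}$, then $\frac\mu2\|y-x^*\|^2\le f(y)-f^*$, so the iterates converge R-linearly, as sought in \cite{ZHW}.

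For the lower bound, call a method \emph{admissible} if it is deterministic and learns the $s_i$ only by evaluating their values and gradients at points of its choice. It may know all the other data, including $r_i$ and $S_i$, for free. FlatCut is admissible and makes one evaluation per query.

\begin{Thm}[optimality]\label{th:lower}
There is an absolute $c>0$ with the following property. Let $k+\kappa\ge2$ and $0<\epsilon\le c(k+\kappa)^{-4}$. An admissible method that attains $f(y)-f^*\le\epsilon\Gamma$ on all problems satisfying Assumptions \ref{as:obj} and \ref{as:sol} makes at least $c(k+\sqrt\kappa)\ln(1/\epsilon)$ evaluations on one of them.
\end{Thm}

The instances in this theorem are smooth. The nonsmooth terms also force a dependence on $k$: by \cite[Theorem 1]{WS}, two Lipschitz terms on $\R^k$ can require $\Omega(k)$ subgradient and proximal evaluations to reach an accuracy of order $1/k$.

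\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{th:upper}}

We will show by induction that every stage starts with
\begin{equation}\label{eq:inv}
f_t(y)\le U\le f^*+\Delta,\qquad x^*\in X\subseteq E\B\subseteq F+\rho\B,\qquad \dim F\le4m .
\end{equation}
Lemma \ref{lm:query} describes a query. Lemmas \ref{lm:null}--\ref{lm:thin} concern one stage that starts with \eqref{eq:inv}. They pay for the null steps with a covering number of $\Pi_FX$, and for the sketches with the large eigenvalues of $E$.

\begin{Lemm}\label{lm:query}
Every query satisfies $0<W\le\lambda+\mu t$ and, for all $z$,
\[
\text{(i) }\ \ell(z)\le f_t(z),\qquad
\text{(ii) }\ f_t(x^+)\le\omega,\qquad
\text{(iii) }\ f(z)\ge\ell(z)+W(\delta(z)-t).
\]
\end{Lemm}

\begin{proof}
Consider an agent with $\lambda_i>0$. Put $\beta=\lambda_it/\eta_i$, so that $\|u_i\|^2+\beta^2=1$ and $w_i=\beta\lambda_i\in(0,\lambda_i]$. This gives the bounds on $W$. Define
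\[
b(z)=r_{i,t}(x)+\ip{B_i^Tu_i}{z-x}=\phi_i(c_i)+\ip{u_i}{B_iz-c_i}+w_it .
\]
The optimality of $c_i$ means that $u_i\in\partial\phi_i(c_i)$. Hence, for every $c\in\mathrm{dom}\,\phi_i$,
\begin{equation}\label{eq:sub}
\phi_i(c)+\ip{u_i}{B_iz-c}\ge b(z)-w_it .
\end{equation}
For $a=B_iz-c$, the Cauchy--Schwarz inequality gives
\[
\sqrt{\|a\|^2+\lambda_i^2t^2}\ge\ip{u_i}{a}+w_it,\qquad
\|a\|\ge\ip{u_i}{a}+\beta\dist(a,\R u_i).
\]
For the second inequality, split $a$ along and across $\R u_i$. Moreover, every $a'\in A_i+\R u_i$ satisfies
\[
\|B_iz-a'\|\ge\lambda_i\|G_iB_iz-G_ia'\|=\lambda_i\|z-(G_ia'+\Pi_{S_i}z)\|\ge\lambda_i\dist(z,V_i),
\]
so $\dist(a,\R u_i)\ge\lambda_i\dist(z,V_i)$. Combining these with \eqref{eq:sub} and minimizing over $c$, we get
\begin{equation}\label{eq:rlow}
r_{i,t}(z)\ge b(z),\qquad r_i(z)\ge b(z)+w_i\big(\dist(z,V_i)-t\big).
\end{equation}
In the other direction, the choice $c=c_i$ and the inequality $\sqrt\zeta\le(\zeta+\eta_i^2)/(2\eta_i)$ give
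\begin{equation}\label{eq:rup}
r_{i,t}(z)\le b(z)+\frac{\|B_i(z-x)\|^2}{2\eta_i}\le b(z)+\frac{\kappa w_i}{2t}\|z-x\|^2 .
\end{equation}

Sum \eqref{eq:rlow}, \eqref{eq:rup} and the bounds of Assumption \ref{as:obj}(i) over the agents, using $\frac{\mu_i}2d^2\ge\mu_it(d-t)$ for all $d$. The result is
\begin{gather*}
\tilde\ell(z)\le\sum_i(s_i+r_{i,t})(z)\le\tilde\ell(z)+\frac\Lambda2\|z-x\|^2,\\
\sum_i(s_i+r_i)(z)\ge\tilde\ell(z)+W(\delta(z)-t).
\end{gather*}
By \eqref{eq:query}, $g-\nabla\tilde\ell\in\partial h(x^+)$, so $\ell\le\tilde\ell+h$. This proves (i) and (iii). Finally, $f_t(x^+)\le\ell(x^+)+\frac\Lambda2\|x^+-x\|^2=\omega$, which is (ii).
\end{proof}

The next lemma shows that a null step retains $x^*$ and has a margin.

\begin{Lemm}\label{lm:null}
Throughout the search, $f_t(y)\le U$. Every null step satisfies
\begin{equation}\label{eq:margin}
q_j(x^*)\ge0,\qquad q_j(v_j)+2\sigma\|\nabla q_j\|\le1 .
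\end{equation}
If the search stops in (S3), then $\bar\delta=\sum_j\alpha_jW_j\delta_j/\bar W$ satisfies
\begin{equation}\label{eq:cert}
U_0-f^*+\bar W\bar\delta(x^*)\le\Delta/2+4t\bar W .
\end{equation}
\end{Lemm}

\begin{proof}
Descent steps preserve $f_t(y)\le U$ by Lemma \ref{lm:query}(ii). By Lemma \ref{lm:query}(iii) and $U_0\ge f^*$,
\[
U_0-\ell_j(x^*)+tW_j\ge U_0-f^*+W_j\delta_j(x^*)\ge0 .
\]
This gives $q_j(x^*)\ge0$ and, with \eqref{eq:alpha} at $z=x^*$, also \eqref{eq:cert}.

For the margin, we drop the index $j$. Since $\ell$ is affine and $\ell(y)\le f_t(y)\le U$,
\[
\ell(v)=N\ell(x)-(N-1)\ell(y)\ge U+N(\ell(x)-U).
\]
In a null step, $\ell(x)-U>\|g\|^2/(2\Lambda)-\Delta/(8N)$. Also $U\ge U_0-\Delta/8$ and $N^2\ge\kappa$. Therefore
\[
\ell(v)-U_0+\frac\Delta4+tW\ \ge\ \frac{t\|g\|^2}{2NW}+tW\ \ge\ t\sqrt{\frac2N}\,\|g\|\ \ge\ 2\sigma\|g\| .
\]
Rearranging gives $U_0-\ell(v)+tW+2\sigma\|g\|\le\Delta/4+2tW$, which is the claim.
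\end{proof}

For $j\le J$, the function $q_j$ is at most $1$ at $v_j$ and at least $2$ somewhere. So $H_j$ is a proper half-space, and by (F1) all the centroids are well defined.

Let $\mathcal N(X)$ be the least number of balls of radius $\rho$, centered in $F$, that cover $\Pi_FX$.

\begin{Lemm}\label{lm:search}
The search stops after finitely many steps, and
\begin{equation}\label{eq:cover}
\ln\mathcal N(X^+)\le\ln\mathcal N(X)-0.4J+\rho^2/\sigma^2+2m .
\end{equation}
\end{Lemm}

\begin{proof}
We prove \eqref{eq:cover} at every moment of the search, with the current $J$ and the corresponding $X^+$. Since $\mathcal N(X^+)\ge1$, this bounds $J$ and implies termination. Let $d=\dim F$, $P=\Pi_FX$ and $H=H_1\cap\dots\cap H_J$. We estimate $\nu(H)$ from both sides.

\textbf{1) Upper bound.} Fix an optimal cover of $P$. For each $z$, one of its centers $a$ has $\|\Pi_Fz-a\|\le\dist(\Pi_Fz,P)+\rho$. Hence
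\[
\dist(z,P)^2\ge\|\Pi_{F^\perp}z\|^2+\tfrac12\|\Pi_Fz-a\|^2-\rho^2 .
\]
Summing over the centers and integrating gives $\nu(\R^p)\le\mathcal N(X)2^{d/2}e^{\rho^2/(2\sigma^2)}$. Since $P$ is convex, $\nu$ is log-concave, and (F1) gives
\begin{equation}\label{eq:nuup}
\nu(H)\le(1-1/e)^J\,\mathcal N(X)\,2^{d/2}e^{\rho^2/(2\sigma^2)} .
\end{equation}

\textbf{2) Lower bound.} Choose a maximal family $z_1,\dots,z_Q\in X^+$ whose projections onto $F$ are pairwise more than $\rho$ apart. Then $Q\ge\mathcal N(X^+)$. By (S3), some $z^\circ\in X$ has $q_j(z^\circ)\ge2$ for all $j\le J$. The midpoints $z_a'=(z_a+z^\circ)/2$ lie in $X$ and satisfy $q_j(z_a')\ge1$ for all $j\le J$. Their projections are pairwise more than $\rho/2$ apart.

Let $e_1,\dots,e_d$ be an orthonormal basis of $F$, and put
\[
Z=\big\{\xi:\ |\ip{\nabla q_j}{\xi}|\le2\sigma\|\nabla q_j\|\ \ (j\le J),\quad|\ip{e_i}{\xi}|\le2\sigma\ \ (i\le d)\big\}.
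\]
By \eqref{eq:margin}, every set $z_a'+Z$ lies in $H$. These sets are disjoint, because $\|\Pi_F\xi\|\le2\sigma\sqrt d<\rho/4$ on $Z$.

Let $\gamma$ be the Gaussian measure with mean $0$ and covariance $\sigma^2I$. Each slab in the definition of $Z$ has measure above $0.95$, so $\gamma(Z)\ge0.95^{J+d}$ by (F2). Since $\Pi_Fz_a'\in P$, the measure $\nu$ dominates the translate of $\gamma$ centered at that point. The vector $b=\Pi_{F^\perp}z_a'$ has $\|b\|\le\rho$ by \eqref{eq:inv}. Using $Z=-Z$, we obtain
\[
\nu(z_a'+Z)\ge\gamma(b+Z)=e^{-\|b\|^2/(2\sigma^2)}\int_Z\cosh\frac{\ip b\xi}{\sigma^2}\,d\gamma(\xi)\ge e^{-\rho^2/(2\sigma^2)}\,0.95^{J+d}.
\]
Thus $\nu(H)\ge\mathcal N(X^+)e^{-\rho^2/(2\sigma^2)}0.95^{J+d}$. Comparison with \eqref{eq:nuup} proves \eqref{eq:cover}, because $\ln\frac{0.95}{1-1/e}>0.4$, $\ln\frac{\sqrt2}{0.95}<0.5$ and $d\le4m$.
\end{proof}

For $a>0$, let $\Psi_a(E)=\sum_j\max\{0,\ln(\sigma_j(E)/a)\}$. This quantity is nonincreasing in $a$.

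\begin{Lemm}\label{lm:thin}
Suppose that the stage performs a thinning. Then $U-f^*\le12t(\lambda+\mu t)$, with the value of $t$ used in the search. The thinning ends after a finite number $n_s$ of sketches and restores \eqref{eq:inv}. With $F$ and $\rho$ taking their current values, it increases $\Psi_\rho(E)$ by at most $(4-n_s)m$, and $\ln\mathcal N(X)$ by at most $4m\ln9$.
\end{Lemm}

\begin{proof}
A thinning occurs only if $\Delta<16t\bar W$. Then \eqref{eq:cert} gives both $U-f^*\le12t\bar W\le12t(\lambda+\mu t)$ and
\begin{equation}\label{eq:near}
\bar\delta(x^*)\le12t .
\end{equation}
Note that $\bar\delta$ is the mean distance to the stored flats under the new weights.

\textbf{1) Each pass through (T1)--(T3) keeps $x^*\in E\B$.} Put $z=\tilde E^{-1}x^*$, so that $\|z\|\le1$. Since $\|\tilde E^{-1}\|\le1/(2\rho)$, every stored flat $V$ and every unit vector $e\perp Y$ satisfy
\[
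\ip ez\le\|\Pi_{\hat V}e\|+\dist(z,\hat V)\le\|\Pi_{\hat V}e\|+\frac{\dist(x^*,V)}{2\rho}.
\]
Average this over the flats. We have $\dim\hat V\le2k+2$, so $M=\sum_iM_i$ has trace at most $2k+2$. Jensen's inequality, Property \ref{pr:net}(ii) and \eqref{eq:near} give
\[
\ip ez\le\sqrt{e^TMe}+\frac{6t}\rho\le\sqrt{\frac{2k+2}m}+\frac3{100}\le\frac1{16}.
\]
Hence $\|\Pi_{Y^\perp}z\|\le1/16$, and so $\|T^{-1}z\|\le1$. That is, $x^*\in\tilde ET\B=E^+\B$, where $E^+$ is the matrix produced by (T3).

\textbf{2) The number of passes.} Let $d$ be the number of eigenvalues of $E^+$ above $\rho/2$. The eigenvalues of $E^+$ are the singular values of $\tilde ET$, and $\prod_{j\le d}\sigma_j(T)\le(\sqrt2/16)^d16^m$. By (F3),
\[
\Psi_{\rho/2}(E^+)\le\sum_{j\le d}\ln\frac{\sigma_j(\tilde E)}{2\rho}+d\ln\frac{\sqrt2}4+m\ln16\le\Psi_{2\rho}(E)-d+3m .
\]
Every pass except the last has $d>4m$. Since $0\le\Psi_{2\rho}\le\Psi_\rho\le\Psi_{\rho/2}$, the loop ends, and the final $\Psi_{\rho/2}$ exceeds the initial $\Psi_\rho$ by at most $3m-(n_s-1)m$. Now \eqref{eq:inv} follows from part 1), the choice of the new $X$ and $F$, and $f_{t/2}\le f_t$.

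\textbf{3) The covering number.} Before the thinning, $X$ lies within distance $\rho$ of $F$, so it is covered by $\mathcal N(X)$ balls of radius $2\rho$. Project these balls onto the new $F$. By the usual volume argument, each projection is covered by $9^{4m}$ balls of radius $\rho/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
For the initial query, Lemma \ref{lm:query} gives $f_t(y)\le U$ and $f^*\ge\ell(0)-R\|g\|-tW$. Since $t=R/200$,
\[
U-f^*\le R\|g\|-\frac{\|g\|^2}{2\Lambda}+tW\le\frac{\Lambda R^2}2+tW\le101\kappa WR=\Delta\le101\,\Gamma .
\]
So \eqref{eq:inv} holds initially. By Lemma \ref{lm:null}, a search preserves $f_t(y)\le U$, and $x^*\in X^+$. If the search stops in (S2), then $U=U_0-\Delta/8\le f^*+7\Delta/8$. If it stops in (S3) with $16t\bar W\le\Delta$, then \eqref{eq:cert} gives $U\le f^*+3\Delta/4$. The remaining case is Lemma \ref{lm:thin}. Thus \eqref{eq:inv} holds at the start of every stage.

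Suppose that $K'$ of the first $K$ stages perform a thinning. If $K'\le K/2$, then $\Delta$ has been multiplied by $7/8$ at least $K/2$ times, and \eqref{eq:rate} follows. Otherwise, consider the last thinning, at which $t=2^{1-K'}R/200$. Lemma \ref{lm:thin} gives $U-f^*\le2^{-K'}\Gamma$ at that time. Since $U$ never increases, \eqref{eq:rate} follows again.

It remains to count. Both $\Psi_\rho(E)$ and $\ln\mathcal N(X)$ start at zero and are nonnegative. By Lemma \ref{lm:thin}, there are therefore at most $4K'$ sketches. By Lemmas \ref{lm:search} and \ref{lm:thin}, and since $\rho^2/\sigma^2=8\cdot10^4(N+4m)$, the final values of $J$ in the $K$ searches add up to at most
\[
2.5K\big(8\cdot10^4(N+4m)+2m+4m\ln9\big)=O\big((k+\sqrt\kappa)K\big).
\]
A search makes at most $N+J+1$ queries. Each query, and each broadcast of $y$ or of a weight $\alpha_j/\bar W$, takes $O(D)$ rounds. Each sketch takes $O((k+1)D)$ rounds. Taking $K=O(\log(1/\epsilon))$ completes the proof.
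\end{proof}

\subsubsection{Proof of Theorem \ref{th:lower}}

\begin{proof}
Take $r_i=0$, $h=0$ and $s_i=s/n$, so that $\Gamma=\kappa\mu R^2$. If $\kappa\ge2$, then (F4), with $S_i=\{0\}$ and accuracy $\kappa\epsilon\le\epsilon^{3/4}$, gives the bound $\Omega(\sqrt\kappa\ln(1/\epsilon))$. It therefore suffices to prove the bound $k\ln(1/\epsilon)/40$ for $k\ge1$. We use a resisting oracle \cite{NY} together with local smoothing \cite{GN}.

Let $Q=\lceil\ln(1/\epsilon)/40\rceil$ and $\theta=128^{1-Q}$. Suppose that the method makes fewer than $Qk$ evaluations. Add dummy evaluations and regard the output as evaluation number $Qk$. Divide the evaluations into $Q$ blocks of length $k$.

\textbf{1) The function.} For each block $b$, we will choose signed coordinate vectors $a_{b,1},\dots,a_{b,k}$ of $\R^k$ with distinct supports. Put $a_b=\sum_ja_{b,j}$ and define
\[
\psi_b(\xi)=\max\Big\{\|\xi\|_\infty-1,\ \ \max_{j\le k}\Big(\ip{a_{b,j}}\xi-\frac j{8k}\Big),\ \ -\frac14+\frac1{128}\psi_{b+1}(8\xi+4a_b)\Big\},
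\]
with the last term absent for $b=Q$. By downward induction, $-1\le\psi_b(\xi)\le\|\xi\|_\infty$, and the last term is at most $\|\xi\|_\infty/16-28/128$. The function $\psi_1$ is a maximum of convex $1$-Lipschitz pieces.

Let $s$ be the Moreau envelope of $\psi_1$ with parameter $\tau=\theta/(128k)$. It is convex and $(1/\tau)$-smooth, it has the same minimizers and minimum as $\psi_1$, and $s\ge\psi_1-\tau/2$. Its value and gradient at $x$ are determined by $\psi_1$ on the ball of radius $2\tau$ about $x$. Assumption \ref{as:obj} holds with $p=k$, $S_i=\R^k$ and $\mu_i=L_i=1/(n\tau)$. Larger $p$ is obtained by adding $\|x'\|^2/(2\tau)$ in new variables $x'$.

\textbf{2) The answers.} To a point $x$, associate $\xi_1=x$ and $\xi_{b+1}=8\xi_b+4a_b$. At the $j$-th evaluation of block $b$, choose $a_{b,j}$ to maximize $\ip{a_{b,j}}{\xi_b}$ among the signed coordinates not yet used in that block. The pieces of $\psi_b$ chosen so far then have maximum at least
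\[
\max\{\|\xi_b\|_\infty-1,\ -1/8\}\ge\|\xi_b\|_\infty/16-23/128 .
\]
So the last term of $\psi_b$ lies at least $5/128$ below this maximum. The later pieces of the same block lie at least $1/(8k)$ below it. In $\psi_1$, all undetermined pieces are thus lower by at least $\theta/(32k)=4\tau$. They cannot affect $\psi_1$ within distance $2\tau$ of $x$, so the answer does not depend on later choices.

\textbf{3) The error.} Put $\beta=-\frac14\sum_{b=1}^{Q-1}128^{1-b}$. At the output, $\psi_Q(\xi_Q)\ge-1/8$, so $\psi_1\ge\beta-\theta/8$.

Now consider the point with $\xi_Q=-a_Q/2$, where $\psi_Q(\xi_Q)=-1/2$. From $\xi_b=\xi_{b+1}/8-a_b/2$ we get $\|\xi_b\|_\infty\le5/8$ for all $b$. For $b<Q$, the first two terms of $\psi_b(\xi_b)$ are then at most $-3/8$, while the last is at least $-1/4-1/128$. Hence $\psi_1=\beta-\theta/2<0$ at this point.

It follows that every minimizer has $\|x\|_\infty\le1$, so we may take $R=\sqrt k$ and $\Gamma=128\kappa k^2/\theta$. The error of the output is at least $3\theta/8-\tau/2\ge\theta/4$. For $c\le2^{-12}$, success would imply $\theta^2\le512\kappa k^2\epsilon\le\epsilon^{1/4}$. This contradicts the choice of $Q$, because $8\ln128<40$.
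\end{proof}

\section{Conclusion}\label{sc:concl}

Agent-specific nonsmooth terms permit a linear rate that is independent of the dimension and of the number of agents, provided that each agent's objective is degenerate in only a few directions. The oracle complexity of this class is $\Theta((k+\sqrt\kappa)\log(1/\epsilon))$ for small $\epsilon$, and FlatCut attains it on every fixed strongly connected network.

The result concerns communication and oracle calls in exact arithmetic, and its constants are large. As in the center-of-gravity method, the root computes centroids. By symmetry these are problems of dimension at most $4m+J$, but we have not analyzed their arithmetic cost. Theorem \ref{th:lower} bounds evaluations, not rounds with unrestricted local computation. Terms such as the distance to a half-space have $k=p$, and for them we do not improve the dependence on the dimension. It remains open whether the same rate can be reached by a push-sum method without a root, or on time-varying networks.

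\end{document}
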